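# Optimal rates for estimating treatment-specific indices when the main effect is unspecified

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-index models for treatment-by-covariate interactions in randomized trials leave the main effect of the covariates unspecified and give all arms the same index. We determine how accurately the indices can be estimated when each arm has its own. The covariates are either standard Gaussian of dimension $p\le n$, or of fixed dimension with an unknown law bounded below on a ball. The unknown links satisfy size bounds, and they stay away from low-degree polynomials and from cancelling each other. For every fixed number of arms, the minimax error is of order $(p/n)^{1/4}+n^{-1/6}$. It falls to $(p/n)^{1/2}+n^{-1/4}$ when the links are uniformly pairwise linearly independent modulo quadratics, and further independence does not lower it. For fixed $p$ we also find how the error depends on the separation of the indices, and the optimal rate for testing that they coincide. These results rest on a theorem for interactions with $k$ indices whose links have rank $r$. There the minimax error is of order $(p/n)^{1/\{2(k-r+1)\}}+n^{-1/\{2(2k-r)\}}$. No restriction is placed on computation.

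**KEYWORDS**
minimax rate, precision medicine, projection-pursuit regression, single-index model, treatment effect modifier

## 1 | INTRODUCTION

The best treatment for a patient depends on the covariates only through their interactions with treatment (Qian and Murphy, 2011). Randomization allows these interactions to be estimated without modeling the main effect of the covariates. Tian *et al.* (2014) did so for linear interactions. Park *et al.* (2021) allowed an unknown link in each arm, applied to one linear index. They obtained a root-$n$ estimator of the index, which is read as a biosignature of differential response.

All arms share the index in that model. Park *et al.* (2021) choose this restriction for parsimony, study its failure in a simulation where each arm has its own index, and propose several indices as future work. A drug and a placebo may well act through different patient characteristics. Can a trial reveal the separate biosignatures, and can it tell whether one is enough?

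If each arm follows a single-index model with no main effect, the arms can be fitted separately; see, for example, Ma and Cai (2025). An unspecified main effect leaves only the contrasts between arms, and each contrast is a sum of two ridge functions. This is a projection-pursuit model (Friedman and Stuetzle, 1981). Its identifiability is well understood (Diaconis and Shahshahani, 1984; Buhmann and Pinkus, 1999; Yuan, 2011), and estimation has been studied for fixed, distinct directions (Chen, 1991). Damian *et al.* (2025) treat recovery of the span of the directions in a fixed Gaussian model. We are not aware of optimal rates that remain valid as the directions approach each other. That case matters here, because it is the neighborhood of the common-index model.

The closest results concern other models. The minimax rate for a $k$-component mixture is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). For Gaussian location mixtures in dimension $p$ it is $(p/n)^{1/4}+n^{-1/(4k-2)}$ (Doss *et al.*, 2023). Related exponents govern the resolution of nearby sources on a line, from one snapshot (Batenkov *et al.*, 2021) or from many snapshots of full rank (Li *et al.*, 2022). The role of intermediate rank in identifiability goes back to Wax and Ziskind (1989). In these models the kernel is known. In ours each direction carries an unknown function, and the arms share an arbitrary main effect.

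We find the minimax rate for the directions of a projection-pursuit interaction, jointly in the sample size, the dimension, the separation and the rank of the links. We then treat treatment-specific indices with any fixed number of arms. Under the assumptions below and for fixed $p$, leaving the main effect unspecified lowers the worst-case rate from $n^{-1/2}$ to $n^{-1/6}$. Adding arms does not change this rate, although a third arm changes the local behavior sharply.

## 2 | MODELS WITH SEVERAL INDICES

We observe $n$ independent copies of $(Y,T,X)$, with $X\in\mathbb R^p$ and $p\ge2$. The treatment $T\in\{1,\dots,L\}$ is independent of $X$, with known probabilities $\pi_t>0$. The model of Park *et al.* (2021) is

$$E[Y\mid X,T=t]=\mu(X)+f_t(\alpha_0^\top X).\tag{1}$$

We study the model with treatment-specific indices,

$$E[Y\mid X,T=t]=\mu(X)+f_t(\alpha_t^\top X),\tag{2}$$

and the model with $k$ indices available to all arms,

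$$E[Y\mid X,T=t]=\mu(X)+\sum_{j=1}^k f_{tj}(\alpha_j^\top X),\qquad f_{Lj}\equiv0.\tag{3}$$

The index coefficients, which we call directions, are unit vectors. The main effect $\mu$ and all links are unknown.

**Assumption 1.** *For constants $B\ge1$ and $\kappa>0$, one of the following holds.*

- *(G) $X\sim N(0,I_p)$, $p\le n$, $E[Y^4]\le B$, and the links are square integrable under $N(0,1)$.*
- *(U) $p$ is fixed, and the unknown law of $X$ is at least $\kappa$ times Lebesgue measure on the unit ball $\mathbb B$. Also $E[Y^2\mid X,T]\le B$ on $\mathbb B$, and each link has supremum norm and total variation at most $B$ on $[-1,1]$.*

Let $d(\alpha,\beta)=\{1-(\alpha^\top\beta)^2\}^{1/2}$, which is a metric on lines, and let $d_H$ be the induced Hausdorff distance. The *separation* of a list of directions is the smallest distance between two of its entries. The *spread* is the largest.

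In model (3), the loss is the Hausdorff distance between the estimated and true sets of directions. In model (2) with $L\ge3$, it is $\max_t d(\hat\alpha_t,\alpha_t)$. With $L=2$ we use $d_H$, because the labels are not identified. Indeed, add $f_1(\alpha_1^\top X)+f_2(\alpha_2^\top X)$ to $\mu$, give arm 1 the term $-f_2(\alpha_2^\top X)$, and give arm 2 the term $-f_1(\alpha_1^\top X)$. The law of the data is unchanged.

## 3 | ESTIMATION

### 3.1 | Moments that are free of the main effect

Under (G), let $H_m$ be the orthonormal Hermite polynomials and let $\psi_m$ be the $N(0,I_p)$ density. Under (U), let $H_m$ be the orthonormal polynomials for one coordinate of the uniform law on $\mathbb B$, and let $\psi_m(x)=(1-\|x\|^2)_+^m$. Write $w_m(f)$ for the coefficient of $H_m$ in the expansion of $f$.

**Proposition 1.** *For $m\ge1$ there is a constant $c_m$ such that $\phi_{m,v}=c_m(-\partial_v)^m\psi_m$ satisfies, for all unit vectors $\alpha$ and $v$,*

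$$\int f(\alpha^\top x)\,\phi_{m,v}(x)\,dx=w_m(f)\,(v^\top\alpha)^m.$$

This is a higher-order form of the average derivative identity (Stoker, 1986; Janzamin *et al.*, 2015).

Put $m_0=2k-1$, with $k=2$ in model (2), and fix an integer $m_1>m_0$. A *system* is a list of pairs $(\alpha_j,w_j)$, where $w_j=(w_{jm})_{m_0\le m\le m_1}$. Its *moments* and their norm are

$$M_m(v)=\sum_j w_{jm}(v^\top\alpha_j)^m,\qquad \|M\|=\max_m\sup_{\|v\|=1}\|M_m(v)\|.$$

In model (3), take $w_{jm}=(w_m(f_{tj}))_{t<L}$. In model (2), take $w_{tm}=w_m(f_t)$; the contrast between arms $t$ and $s$ then has the system $\{(\alpha_t,w_t),(\alpha_s,-w_s)\}$.

Let $D_t=Y1(T=t)/\pi_t$. As in Tian *et al.* (2014), $E[D_t-D_s\mid X]$ does not involve $\mu$. By Proposition 1, the moments are integrals of such contrasts against $\phi_{m,v}$.

**Assumption 2** (model (3)). *For an integer $1\le r\le k$ with $m_1\ge m_0+r$:*

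1. *$\|w_j\|\le B$ and $\|\alpha_i+\alpha_j\|\ge\kappa$ for all $i,j$;*
2. *$\|\sum_{j\in S}w_j\|\ge\kappa$ for every nonempty $S$ whose directions are at mutual distances less than $\kappa$;*
3. *the $r$th singular value of $[w_1,\dots,w_k]$ is at least $\kappa$.*

**Assumption 3** (model (2)). *The system of each pair of arms satisfies conditions 1 and 2. For an integer $1\le r\le L$ with $m_1\ge3+r$, any $r$ of the vectors $w_t$ form a matrix with smallest singular value at least $\kappa$.*

The second part of condition 1 is a sign convention. Condition 2 for singletons keeps each link away from polynomials of degree at most $2k-2$; for example, a sum of two quadratic ridge functions does not determine their directions. For larger $S$, it excludes coincident terms that cancel, since these could be placed anywhere. Condition 3 says that the links span at least $r$ dimensions modulo such polynomials. With $r=1$ it adds nothing. The integer $m_1$ may be as large as desired, and no link needs to be continuous.

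### 3.2 | A two-stage minimum distance estimator

For a subspace $V$, Section A.1 constructs estimates $\hat M_m(v)$ at the points of a finite net of the unit sphere of $V$. To *fit over $V$* is to minimize the largest discrepancy from these estimates, among systems with directions in $V$. For model (3), we split the sample in half.

1. With the first half, fit over $\mathbb R^p$ a system satisfying Assumption 2. Let $V$ be the span of its directions.
2. With the second half, fit over $V$ a system satisfying Assumption 2 with $\kappa/2$ in place of $\kappa$. Report its directions.

The reduction of dimension before a second moment fit follows Doss *et al.* (2023).

For model (2), apply this estimator to each pair of arms, obtaining sets $\hat A_{ts}$. Then choose $(\hat\alpha_t)$ to minimize $\max_{t\ne s}d_H(\{\hat\alpha_t,\hat\alpha_s\},\hat A_{ts})$. When $p$ is fixed we also use the *joint estimator*. It fits all pairs at once over $\mathbb R^p$, subject to Assumption 3. None of these estimators uses the separation.

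### 3.3 | Optimal rates

Fix $\gamma\in(0,1/4)$. The *minimax error* of a class is the infimum of the numbers $R$ such that some estimator has loss at most $R$ with probability at least $1-\gamma$, under every law in the class.

Constants depend only on $k,L,(\pi_t),m_1,B,\kappa,\gamma$, and under (U) on $p$. Throughout, $n$ exceeds a constant. The upper bounds hold for every $\kappa$ and $\theta$. The lower bounds require $\kappa$ and $\theta$ to be below positive constants that depend on the other quantities just listed. Define

$$\rho_a(\varepsilon,\theta)=\frac{\varepsilon}{(\theta+\varepsilon^{1/a})^{a-1}}\asymp\min\{\varepsilon^{1/a},\ \varepsilon\,\theta^{1-a}\}.$$

**Theorem 1.** *In model (3), under Assumptions 1 and 2, the minimax error over laws with separation at least $\theta\ge0$ is of order*

$$\rho_{k-r+1}\big(\sqrt{p/n},\,\theta\big)+\rho_{2k-r}\big(n^{-1/2},\,\theta\big).$$

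*The two-stage estimator attains it. In particular, for $\theta=0$ the order is*

$$(p/n)^{1/\{2(k-r+1)\}}+n^{-1/\{2(2k-r)\}}.$$

The first term is the cost of finding the span of the directions. The second is the cost of telling them apart within it. For mixtures, positivity of the weights makes the first exponent $1/4$ for every $k\ge2$. Here both exponents depend on $k$ and $r$.

**Theorem 2.** *In model (2), under Assumptions 1 and 3, the following hold.*

*(a) For every $L\ge2$, with no condition on the separation, the minimax error is of order*

$$(p/n)^{1/4}+n^{-1/6}\quad(r=1),\qquad\qquad (p/n)^{1/2}+n^{-1/4}\quad(2\le r\le L).$$

*(b) For fixed $p$, the minimax error over laws with separation at least $\theta$ has the following order.*

| | $L=2$ | $L\ge3$ |
|---|---|---|
| $r=1$ | $\min\{n^{-1/6},\theta^{-2}n^{-1/2}\}$ | $n^{-1/6}$ if $\theta\le cn^{-1/6}$; $\ \theta^{-1}n^{-1/2}$ if $\theta\ge Cn^{-1/6}$ |
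| $r=2$ | $\min\{n^{-1/4},\theta^{-1}n^{-1/2}\}$ | $\min\{n^{-1/4},\theta^{-1}n^{-1/2}\}$ |
| $r\ge3$ | not applicable | $\min\{n^{-1/4},\theta^{-1/2}n^{-1/2}\}$ |

*(c) Let $p$ be fixed and $r\ge3$. If the true directions have separation $\theta>0$ and spread $\Delta$, the joint estimator has loss at most $Cn^{-1/2}\Delta/\theta$ with probability at least $1-\gamma$.*

**Remark 1.** If $\mu$ is known to be zero, the argument for Theorem 1 with $k=1$, applied to each arm, gives error $O(\sqrt{p/n})$ at every separation. The loss of accuracy in (a) is therefore caused by the main effect.

**Remark 2.** A third arm has three effects. It identifies which index belongs to which treatment. For $r=1$, it makes the error drop from $n^{-1/6}$ to $n^{-1/3}$ as $\theta$ passes through a constant-factor range around $n^{-1/6}$. For $r\ge3$, it restores the root-$n$ rate whenever the pairwise distances are comparable, however small they are.

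**Theorem 3.** *Under Assumption 1, consider testing model (1) against laws with spread at least $\Delta$. The alternatives follow either model (3) with $k\ge2$ and Assumption 2, or model (2) with Assumption 3. Put $a=k-r+1$ in the first case. In the second, put $a=2$ if $r=1$ and $a=1$ otherwise.*

*If $\Delta\ge C(p/n)^{1/(2a)}$, some test has both error probabilities at most $\gamma$. If $p$ is fixed and $\Delta\le cn^{-1/(2a)}$, no test does.*

The null hypothesis needs no condition on signal strength. For fixed $p$ and $r=1$, a difference between the arms' indices becomes detectable at $n^{-1/4}$. In the worst case, the indices cannot be resolved until their distance reaches $n^{-1/6}$. All proofs are in the Supporting Information.

### 3.4 | An illustration of the slow rate

Write $z$ and $u$ for two covariates, and let $h$ be small. For every $t=1,\dots,L$,

$$\frac{(z+htu)^3}{1+t^2}+\frac{t^2(z-hu/t)^3}{1+t^2}=z^3+3h^2zu^2+(t-1/t)\,h^3u^3.$$

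The first two terms on the right do not depend on $t$, so the main effect can absorb them. Hence the indices $z+htu$ and the indices $z-hu/t$, with suitable cubic links, give mean responses that agree to order $h^3$ in all arms at once. The two explanations give $u$ opposite signs in every biosignature. They cannot be distinguished when $nh^6$ is small.

## 4 | DISCUSSION

The common index of Park *et al.* (2021) has a statistical justification beyond parsimony. Once the main effect is unspecified, treatment-specific indices lose uniform root-$n$ estimability. This happens even though the main effects in our lower bounds are polynomials in two variables.

The same cancellation helps the common-index model. Suppose a contrast equals $\lambda_1f(z+x_1u)-\lambda_2f(z+x_2u)$, with $f''$ and $u$ bounded and fixed $\lambda_1\ne\lambda_2$. By Taylor's formula it is within $O(|x_1-x_2|^2)$ of a single-index function with slope $(\lambda_1x_1-\lambda_2x_2)/(\lambda_1-\lambda_2)$. The treatment-specific simulation of Park *et al.* (2021) uses the same link in both arms, with opposite signs. This calculation may explain why their estimator performed well there.

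Our estimators use the constants of Assumptions 2 and 3, and their computation takes time exponential in $p$. Computational barriers are expected in Gaussian index models even with one index (Damian *et al.*, 2024). For growing $p$, we have not treated unknown covariate laws, the dependence on $\theta$ when $L\ge3$, or the lower bound for testing. Observational studies with unknown treatment probabilities are not covered.

## REFERENCES

Batenkov, D., Goldman, G. and Yomdin, Y. (2021) Super-resolution of near-colliding point sources. *Information and Inference*, 10, 515–572.

Buhmann, M.D. and Pinkus, A. (1999) Identifying linear combinations of ridge functions. *Advances in Applied Mathematics*, 22, 103–118.

Chen, H. (1991) Estimation of a projection-pursuit type regression model. *Annals of Statistics*, 19, 142–157.

Damian, A., Lee, J.D. and Bruna, J. (2025) The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

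Damian, A., Pillaud-Vivien, L., Lee, J.D. and Bruna, J. (2024) Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diaconis, P. and Shahshahani, M. (1984) On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5, 175–191.

Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 62–95.

Friedman, J.H. and Stuetzle, W. (1981) Projection pursuit regression. *Journal of the American Statistical Association*, 76, 817–823.

Heinrich, P. and Kahn, J. (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

Hirshberg, D.A. and Wager, S. (2021) Augmented minimax linear estimation. *Annals of Statistics*, 49, 3206–3227.

Janzamin, M., Sedghi, H. and Anandkumar, A. (2015) Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

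Li, W., Zhu, Z., Gao, W. and Liao, W. (2022) Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation. *IEEE Transactions on Signal Processing*, 70, 4555–4570.

Lugosi, G. and Mendelson, S. (2019) Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19, 1145–1190.

Ma, W. and Cai, T.T. (2025) Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.

Park, H., Petkova, E., Tarpey, T. and Ogden, R.T. (2021) A constrained single-index regression for estimating interactions between a treatment and covariates. *Biometrics*, 77, 506–518.

Qian, M. and Murphy, S.A. (2011) Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39, 1180–1210.

Stoker, T.M. (1986) Consistent estimation of scaled coefficients. *Econometrica*, 54, 1461–1481.

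Tian, L., Alizadeh, A., Gentles, A. and Tibshirani, R. (2014) A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association*, 109, 1517–1532.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Wax, M. and Ziskind, I. (1989) On unique localization of multiple sources by passive sensor arrays. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37, 996–1000.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

Yuan, M. (2011) On the identifiability of additive index models. *Statistica Sinica*, 21, 1901–1911.

## SUPPORTING INFORMATION

Write $\varepsilon=n^{-1/2}$ and $\varepsilon_p=\sqrt{p/n}$. We use the polarization inequality: the symmetric multilinear form associated with a homogeneous polynomial of degree $m$ is bounded, at unit vectors, by $e^m$ times the supremum of the polynomial on the sphere.

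### A.1 | Estimation of the moments

*Proof of Proposition 1.* For polynomial $f$, integrating by parts $m$ times gives

$$c_m(v^\top\alpha)^m\int f^{(m)}(\alpha^\top x)\psi_m(x)\,dx.$$

The one-dimensional marginal of $\psi_m$ is the normal density under (G), and a multiple of $(1-z^2)_+^{m+(p-1)/2}$ under (U). By Rodrigues' formula, the integral is a fixed nonzero multiple of $w_m(f)$. This determines $c_m$. Both sides of the identity are continuous in $f$ in the relevant $L^2$ space, in which polynomials are dense. ∎

For a subspace $V$, take a net $\mathcal N$ of its unit sphere with mesh $(2m_1e^{m_1})^{-1}$ and at most $C^{\dim V}$ points. By polarization, the supremum on that sphere of a form of degree at most $m_1$ is at most twice its maximum on $\mathcal N$.

**Lemma 1.** *For each fixed $V$ and $\gamma'>0$, there are estimates such that, with probability at least $1-\gamma'$,*

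$$\max_m\max_{v\in\mathcal N}\|\hat M_m(v)-M_m(v)\|\le C_{\gamma'}\sqrt{\dim V/n}.$$

*Proof.* Fix a contrast $D=D_t-D_s$.

Under (G), $\phi_{m,v}(x)=H_m(v^\top x)\psi_m(x)$. So the target is the mean of $DH_m(v^\top X)$, whose variance is bounded by the Cauchy–Schwarz inequality. A median of $N$ block means has error at most $C\sqrt{N/n}$ with probability at least $1-e^{-N/8}$ (Lugosi and Mendelson, 2019). Take $N$ to be a large multiple of $\dim V$ and apply a union bound. If $N>n$, the estimate zero suffices.

Under (U) there are boundedly many targets. For each, we use balancing weights in the manner of Hirshberg and Wager (2021). For weights $\omega_i$ that vanish when $X_i\notin\mathbb B$, put

$$I(\omega)=\sup_A\Big|n^{-1}\sum_i\omega_i1(X_i\in A)-\int_A\phi_{m,v}\Big|,$$

where $A$ ranges over open and closed half-spaces. Choose $\omega$ to minimize $I(\omega)^2+\|\omega\|^2/n^2$, and estimate the target by $n^{-1}\sum_i\omega_iD^{(i)}$, where $D^{(i)}$ is the contrast for subject $i$.

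A function of bounded variation is an integral of indicators of half-lines. Given the covariates, the bias is therefore at most $CI(\omega)$, and the variance is at most $C\|\omega\|^2/n^2$.

Let $q\le1/\kappa$ be the density of Lebesgue measure on $\mathbb B$ with respect to the law of $X$. The weights $\omega_i=\phi_{m,v}(X_i)q(X_i)$ are bounded and unbiased for every $A$. The maximal inequality for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) shows that their objective has expectation at most $C/n$. The same bound holds for the minimizer. Chebyshev's inequality completes the proof. ∎

Consequently, suppose some admissible system with directions in $V$ has the true moments on $V$. On the event of Lemma 1, the fitted system differs from it in moment norm by at most $C\sqrt{\dim V/n}$.

### A.2 | A stability inequality

We remove terms by linear factors that vanish at their directions, as in the identifiability arguments of Diaconis and Shahshahani (1984). The additional step is to remove some terms through the linear independence of their links, at no cost in distance.

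**Lemma 2.** *Let a system with moments $M$ satisfy Assumption 2 and have separation at least $\theta$. Let $M'$ be the moments of any system whose directions lie in a union of subspaces $V_1,\dots,V_g$, with $g\le k$. For any $j$, put $y_h=\operatorname{dist}(\alpha_j,V_h)$ and $y=\min_hy_h$. Then*

$$\|M-M'\|\ge c\,\max(\theta,y)^{k-r}\prod_{h=1}^g y_h.$$

*Proof.* Take $j=1$ and assume $y>0$. Let $\eta$ be a small constant, chosen last.

*Step 1: a cluster.* One of the $k$ intervals $(\eta^{i+1}y,\eta^iy]$, $1\le i\le k$, contains none of the $k-1$ numbers $d(\alpha_1,\alpha_j)$, $j\ne1$. Call it $(\eta\varrho,\varrho]$, and let

$$S=\{j:d(\alpha_1,\alpha_j)\le\eta\varrho\},\qquad N=\{j\notin S:d(\alpha_1,\alpha_j)\le\eta\}.$$

Every direction outside $S$ is at distance more than $\varrho$ from $\alpha_1$, and hence at distance at least $\eta^k\max(\theta,y)$. By condition 1, $\|\alpha_j-\alpha_1\|\le2d(\alpha_1,\alpha_j)$ on $S\cup N$. By condition 2, $w_S=\sum_{j\in S}w_j$ has norm at least $\kappa$.

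Define $\tilde w_{jm}=w_{jm}(\alpha_1^\top\alpha_j)^{m-m_0}$. Then $\tilde w_j=w_j+O(\eta)$ on $S\cup N$.

*Step 2: removal through the links.* The matrix with columns $w_S$ and $(w_j)_{j\in N}$ equals $[w_1,\dots,w_k]A$, where $A$ has $|N|+1$ orthogonal columns of norm at least one. Put $r'=\max(1,r-k+|N|+1)$. The $r'$th singular value of this matrix is at least $\kappa$. This follows from the Courant–Fischer theorem, or from $\|w_S\|\ge\kappa$ when $r'=1$. After each $w_j$, $j\in N$, is replaced by $\tilde w_j$, that singular value is still at least $\kappa/2$.

Start with the column $w_S$. While fewer than $r'$ columns have been selected, some other column is at distance at least $\kappa/(2\sqrt k)$ from their span. Otherwise the matrix would be within $\kappa/2$ of a matrix of rank less than $r'$. Select such a column and continue.

This gives $J\subset N$ with $|J|=r'-1$, such that $w_S$ and $(\tilde w_j)_{j\in J}$ span a parallelepiped whose volume is bounded below. The columns have bounded norms. So there is a unit vector $\lambda$ with

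$$\lambda^\top w_S\ge c_1,\qquad \lambda^\top\tilde w_j=0\quad(j\in J),$$

where $c_1>0$ does not depend on $\eta$. Note that $|N\setminus J|\le k-r$.

*Step 3: removal through the directions.* For each $h$, let $v_h$ be the unit vector along the component of $\alpha_1$ orthogonal to $V_h$. For each $j\notin S\cup J$, let $u_j$ be the unit vector along the component of $\alpha_1$ orthogonal to $\alpha_j$. There are at most $2k-1=m_0$ such vectors in all. Define

$$Q(\alpha)=(\alpha_1^\top\alpha)^{l}\prod_h v_h^\top\alpha\prod_{j\notin S\cup J}u_j^\top\alpha,$$

with $l\ge0$ chosen to make the degree $m_0$.

The polynomial $Q$ vanishes at every direction of the second system, and at $\alpha_j$ for $j\notin S\cup J$. Apply polarization to $M_m-M'_m$, using the factors of $Q$ and $m-m_0$ further copies of $\alpha_1$. Then take the inner product with $\lambda$. This yields

$$\Big|\sum_{j\in S}\lambda^\top\tilde w_j\,Q(\alpha_j)\Big|\le C\|M-M'\|.$$

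Each linear factor of $Q$ is at least $\varrho$ at $\alpha_1$ and changes by at most $2\eta\varrho$ over $S$. The sum therefore equals $Q(\alpha_1)\{\lambda^\top w_S+O(\eta)\}$, which is at least $c_1Q(\alpha_1)/2$ for small $\eta$.

Finally, the factors indexed outside $S\cup N$ exceed $\eta$ at $\alpha_1$, and at most $k-r$ factors are indexed by $N\setminus J$. Hence

$$Q(\alpha_1)\ge\eta^k\{\eta^k\max(\theta,y)\}^{k-r}\prod_hy_h.\qquad∎$$

**Corollary 1.** *Suppose two systems satisfy Assumption 2, the first has separation at least $\theta$, and $\|M-M'\|\le e$. Then their sets of directions are within Hausdorff distance $C\rho_{2k-r}(e,\theta)$.*

*Proof.* Put $b=2k-r$. Apply Lemma 2 with $V_h$ equal to the $k$ lines of the other system, in both orders. This bounds the distance by $C_1e^{1/b}$, which suffices if $\theta\le4C_1e^{1/b}$.

Otherwise, each direction of the first system has exactly one direction of the second within $\theta/4$, say at distance $y$. The other $k-1$ are at distance at least $3\theta/4$. Lemma 2 gives $y\,\theta^{k-1}\theta^{k-r}\le Ce$. ∎

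### A.3 | Upper bound in Theorem 1

Put $a=k-r+1$ and $b=2k-r$. Work on the event that Lemma 1 holds in both stages. The first fit has moment error at most $C\varepsilon_p$. Lemma 2 with the single subspace $V$ gives

$$y:=\max_j\operatorname{dist}(\alpha_j,V)\le C\rho_a(\varepsilon_p,\theta).$$

If $y$ exceeds a small constant, the claimed bound holds because the loss is at most one.

Otherwise, let $\Pi$ be the projection onto $V$. The system with directions $\Pi\alpha_j/\|\Pi\alpha_j\|$ and coefficients $w_{jm}\|\Pi\alpha_j\|^m$ has exactly the true moments on $V$. It satisfies Assumption 2 with $\kappa/2$, and its separation is at least $(\theta-2y)_+$. Since $\dim V\le k$, the second fit has moment error at most $C\varepsilon$. By Corollary 1, the loss is at most

$$y+C\rho_b\big(\varepsilon,(\theta-2y)_+\big).$$

If $\theta\ge4y$ or $\theta\le\varepsilon^{1/b}$, the second term is $O(\rho_b(\varepsilon,\theta))$. In the remaining case, it is at most $C\varepsilon^{1/b}\le4Cy$. ∎

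### A.4 | Upper bounds in Theorem 2

For $L=2$, these are Theorem 1 with $k=2$. Let $L\ge3$.

*Labels.* Suppose $d_H(\{\alpha_t,\alpha_s\},\{\beta_t,\beta_s\})\le R$ for all pairs. Then $d(\alpha_t,\beta_t)\le3R$ for all $t$. To see this, suppose $d(\alpha_1,\beta_1)>R$. Then $\beta_2$ and $\beta_3$ are within $R$ of $\alpha_1$, and $\alpha_2$ is within $R$ of $\beta_1$. Also $\alpha_2$ is within $R$ of $\beta_2$ or $\beta_3$. The triangle inequality gives the claim.

Each pair of arms satisfies Assumption 2 with $k=2$ and rank $\min(r,2)$. Theorem 1 and the labeling bound therefore prove the upper bounds in (a).

*The joint estimator.* Now fix $p$, and let $(\beta_t,w_t')$ be the joint fit. With probability at least $1-\gamma$, every pair has moment error at most $C\varepsilon$. Put $\delta=\max_td(\alpha_t,\beta_t)$. Let $b=3$ if $r=1$, and $b=2$ otherwise. Corollary 1 and the labeling bound give $\delta\le C\varepsilon^{1/b}$.

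Let $\Delta$ be the true spread. Every arm has a partner at distance at least $\Delta/2$. When $\Delta/\varepsilon^{1/b}$ is large, the labels in such a pair cannot be exchanged, and Corollary 1 applies with separation $\Delta/2$. In all cases, therefore,

$$\delta\le C\rho_b(\varepsilon,\Delta).\tag{A1}$$

This proves the bound for $r=2$, and the bound $n^{-1/6}$ for $r=1$. It also gives $\delta\le C\varepsilon$ when $\Delta$ exceeds a small constant. We may thus assume that all true and fitted lines are close to the line of $\alpha_1$. If necessary, reverse all $\beta_t$ and replace $w'_{tm}$ by $(-1)^mw'_{tm}$. Then all directions are close to $\alpha_1$.

For a unit vector $u\perp\alpha_1$, put

$$x_t=\frac{u^\top\alpha_t}{\alpha_1^\top\alpha_t},\qquad x_t'=\frac{u^\top\beta_t}{\alpha_1^\top\beta_t}.$$

Choose $u$ so that $|x_t-x_s|\asymp d(\alpha_t,\alpha_s)$ and $|x_t-x_t'|\asymp d(\alpha_t,\beta_t)$ for all $t,s$. A uniformly random $u$ does this with positive probability.

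Let $\bar w_{tm}=w_{tm}(\alpha_1^\top\alpha_t)^m$ and $\bar w'_{tm}=w'_{tm}(\alpha_1^\top\beta_t)^m$. These are small perturbations of $w_t$ and $w_t'$. For a polynomial $q$ of degree at most two with bounded coefficients, define

$$E_t[q]=\bar w_tq(x_t)-\bar w_t'q(x_t').$$

Polarization gives

$$\|E_t[q]-E_s[q]\|\le C\varepsilon.\tag{A2}$$

*The case $r=1$ and $\theta\ge C\varepsilon^{1/3}$.* For $C$ large, every $|x_t-x_t'|$ is at most one tenth of every gap between the true slopes. Put $y_t=\bar w_t(x_t-x_t')$. Taking $q(x)=(x-x_t')(x-x_s')$ in (A2) gives

$$\|y_t(x_t-x_s')+y_s(x_t'-x_s)\|\le C\varepsilon.$$

Dividing by $|x_t-x_s|$, we obtain

$$\|y_t+y_s\|\le C\varepsilon/\theta+\tfrac15\max_i\|y_i\|.$$

Suppose the maximum is attained at arm 1. Since $2y_1=(y_1+y_2)+(y_1+y_3)-(y_2+y_3)$, it follows that $\|y_1\|\le C\varepsilon/\theta$. As each $\|\bar w_t\|\ge\kappa/2$, we conclude that $\delta\le C\varepsilon/\theta$.

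*The case $r\ge3$.* By (A2),

$$\bar w_t'(x_t-x_t')=E_t[x-x_t]=E_1[x]-x_tE_1[1]+O(\varepsilon).$$

For any three arms, say 1, 2 and 3, multiply these equations by $\lambda_1=x_2-x_3$, $\lambda_2=x_3-x_1$ and $\lambda_3=x_1-x_2$, and add. Since $\sum\lambda_t=\sum\lambda_tx_t=0$,

$$\Big\|\sum_{t=1}^3\lambda_t(x_t-x_t')\bar w_t'\Big\|\le C\varepsilon\Delta.$$

The three vectors $\bar w_t'$ have smallest singular value at least $\kappa/2$, and $|\lambda_t|\ge c\theta$. Hence $\delta\le C\varepsilon\Delta/\theta$, which is (c). Multiplying this by the bound $\delta\le C\varepsilon/\Delta$ from (A1) gives $\delta\le C\varepsilon/\sqrt\theta$. Together with $\delta\le C\varepsilon^{1/2}$, this completes (b). ∎

### A.5 | Lower bounds in Theorems 1 and 2

Take $X$ Gaussian under (G) and uniform on $\mathbb B$ under (U). Take independent normal errors with a small fixed variance. The Kullback–Leibler divergence between two samples is then at most $Cn$ times the largest squared $L^2$ distance between their mean functions in an arm.

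We use two standard bounds (Tsybakov, 2009, Chapter 2). First, if two laws have divergence at most $1/2$, every estimator errs by at least half the distance between their parameters with probability at least $1/4$ under one of them. Second, Fano's inequality gives the same conclusion for $e^{cp}$ separated parameters with pairwise divergences at most $cp/4$, when $p$ is large.

For a unit vector $v\perp e_1$, a small slope $x$ and a weight vector $u$, define the ridge function

$$G(x,u,v)=\sum_iu_iH_{m_0+i-1}(X_1+x\,v^\top X)=\sum_{l=0}^{m_1}\frac{(v^\top X)^l}{l!}\sum_iu_ix^l\,H^{(l)}_{m_0+i-1}(X_1).\tag{A3}$$

Its direction is proportional to $e_1+xv$, and its coefficient vector is $u+O(x^2)$, padded with zeros. For fixed $v$, the $L^2$ norm of a signed sum of such functions is at most a constant times the largest norm of the corresponding sums of $ux^l$, $0\le l\le m_1$.

All weights below are multiplied by a small constant, so that the upper bounds in the assumptions hold. The scale $h$ is always below a small constant. The lower bounds in the assumptions then hold for small $\kappa$, once they are checked for the weights $u$. Constructions of this kind, based on divided differences, are familiar from mixtures and super-resolution (Wu and Yang, 2020; Batenkov *et al.*, 2021).

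**Theorem 1, second term.** Put the interaction in arm 1 and take $\mu=0$. For $0<\zeta\le1/2$, let

$$P(z)=\prod_{j=1}^k(z-j)(z-j-\zeta),\qquad \nu(z)=(1,z,\dots,z^{r-1}).$$

Compare two configurations:

- slopes $hj$ with weights $u_j=-\zeta\nu(j)/P'(j)$;
- slopes $h(j+\zeta)$ with weights $u_j'=\zeta\nu(j+\zeta)/P'(j+\zeta)$.

The scalar multipliers of $\nu$ are positive, and they are bounded above and below uniformly in $\zeta$. Both configurations therefore have rank $r$ and no cancelling subset.

The difference $\sum_ju_j'(j+\zeta)^l-\sum_ju_jj^l$ is $\zeta$ times the divided difference of $z^l\nu(z)$ at the $2k$ roots of $P$. It vanishes for $l<b=2k-r$, and it is $O(\zeta)$ for $l\le m_1$. Thus the mean functions differ by $O(\zeta h^b)$, while the sets of directions are at distance of order $\zeta h$.

Take $h=\max(C\theta,\varepsilon^{1/b})$ and $\zeta=c\varepsilon/h^b$. The two-point bound gives $c\rho_b(\varepsilon,\theta)$.

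**Theorem 1, first term.** For bounded $p$ this term is dominated by the second, so assume (G) with $p$ large. Let $z_j=K^j$ and $P_0(z)=\prod_j(z-z_j)$. Use slopes $hz_j$ and weights

$$u_j=\nu(z_j)/\{z_jP_0'(z_j)\}.$$

These have rank $r$. As $K\to\infty$, the ratio of the first coordinate of $u_{j+1}$ to that of $u_j$ is $O(K^{-j})$. So no subset cancels for a large fixed $K$.

By divided differences, $\sum_ju_jz_j^l=0$ for $1\le l\le k-r$. Put $F_v=\sum_jG(hz_j,u_j,v)$ and $a=k-r+1$. Then (A3) gives

$$\|F_v-F_{v'}\|_{L^2}\le Ch^a\|v-v'\|.\tag{A4}$$

For $\zeta\le1/2$, take $v=\sqrt{1-\zeta^2}\,e_2+\zeta\xi$, where $\xi$ ranges over a $1/2$-separated set of $e^{cp}$ unit vectors orthogonal to $e_1$ and $e_2$. The resulting sets of directions are at mutual distances at least $ch\zeta$. The divergences are at most $Cnh^{2a}\zeta^2$.

Take $h=\max(C\theta,c\,\varepsilon_p^{1/a})$ and $\zeta=c'\min(1,\varepsilon_p/h^a)$. Fano's inequality gives $c\rho_a(\varepsilon_p,\theta)$. This completes Theorem 1, and also the case $L=2$ of Theorem 2.

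**Theorem 2, terms free of $p$.** Fix $v$. Compare the arm terms $F_t=G(x_t,u_t,v)$ and main effect zero with the arm terms $F_t'=G(x_t',u_t',v)$ and main effect $F_1-F_1'$. Put

$$A_l(t)=u_tx_t^l-u_t'(x_t')^l.$$

By (A3), the mean functions differ by at most $C\max_{t,l}\|A_l(t)-A_l(1)\|$.

*(i) The case $r=1$ and $\theta\le cn^{-1/6}$.* Take

$$x_t=ht,\quad u_t=\frac1{1+t^2},\qquad x_t'=-\frac ht,\quad u_t'=-\frac{t^2}{1+t^2}.$$

Each list of weights is nonzero and has distinct entries. Here $(A_0,A_1,A_2)=(1,0,h^2)$ in every arm, and the higher $A_l$ are $O(h^3)$. The separations and the loss are of order $h$. Take $h=c\varepsilon^{1/3}$.

*(ii) The case $r\le2$.* Take

$$x_t=ht,\quad u_t=(1,t+\zeta),\qquad x_t'=h(t+\zeta),\quad u_t'=(1,t).$$

The weights in each list are pairwise independent. Here $A_0=(0,\zeta)$ and $A_1=(-\zeta h,0)$ in every arm, and the higher $A_l$ are $O(\zeta h^2)$. Take $h=\max(C\theta,\sqrt\varepsilon)$ and $\zeta=c\varepsilon/h^2$. The loss is of order $\zeta h\asymp\min(\sqrt\varepsilon,\varepsilon/\theta)$.

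*(iii) The case $r\ge3$.* Take $u_t=\nu(t)$, so that any $r$ weights are independent, and put $u^*=\zeta u_L/(1+\zeta)$. Set $u_t'=u_t-u^*$ for all $t$, and

$$x_t=x_t'=h^2t\quad(t<L),\qquad x_L=h,\qquad x_L'=(1+\zeta)h.$$

Independence persists for small $\zeta$, and the separations are of order $h^2$. Here $A_0=u^*$ in every arm and $A_1(L)=0$. All other $A_l(t)$ with $l\ge1$ are $O(\zeta h^2)$. Take $h=\max(C\sqrt\theta,\sqrt\varepsilon)$ and $\zeta=c\varepsilon/h^2$. The loss is of order $\zeta h\asymp\min(\sqrt\varepsilon,\varepsilon/\sqrt\theta)$.

**Theorem 2, terms involving $p$.** For $r=1$, give arm $t$ the term $G(ht,1/t,v)$. The term with $l=1$ in (A3) is the same in every arm, so we cancel it with the main effect. Then (A4) holds in each arm with $a=2$.

For $r\ge2$, give arm $t$ the term $G(ht,\nu(t),v)$ and take $\mu=0$. Then (A4) holds with $a=1$.

The Fano argument above, with $\theta=0$, gives $\varepsilon_p^{1/2}$ and $\varepsilon_p$ respectively. ∎

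### A.6 | Proof of Theorem 3

In model (3), reject if every one-term system differs from $\hat M$ by more than $C\varepsilon_p$ somewhere on the net for $\mathbb R^p$. Under model (1), the true moments come from a one-term system. Lemma 1 therefore bounds the rejection probability by $\gamma$.

Under the alternative, any line is at distance at least $\Delta/2$ from some true direction. Lemma 2 with $g=1$ shows that every one-term system differs from $M$ by at least $c\Delta^{k-r+1}$ in norm, and hence by half as much on the net. So the test rejects on the event of Lemma 1 once $\Delta\ge C\varepsilon_p^{1/a}$.

In model (2), apply this test to every pair of arms at level $\gamma/L^2$, and reject if any pair rejects. Some pair attains the spread, so the same argument applies with $k=2$.

For the lower bound, fix $v$ in the constructions that satisfy (A4), and compare the scale $h$ with the scale zero. The latter law follows model (1). By (A3), the mean functions differ by $O(h^a)$, while the spread of the former is of order $h$. For $h=c\varepsilon^{1/a}$ the divergence is at most $1/2$. Pinsker's inequality then shows that the two error probabilities of any test sum to at least $1/2>2\gamma$. ∎
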